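\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{Optimal Regret for the Restless Hidden Markov Bandit\\with Linear Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal regret in the restless hidden Markov bandit with linear rewards of Yemini, Leshem and Somekh-Baruch. First, we remove the hitting time and the smallest transition probability from the coefficient of $\log T$ in their bound, and we reduce its dependence on their stability radius $\Delta$ from $\Delta^{-2}$ to $\Delta^{-1}$. Second, we show that with $S$ states, $B$ arms and at most $C$ reward vectors per arm and state, the minimax regret has order exactly $\sqrt{(S^2+SBC)T}$. Third, we give one algorithm that attains this minimax rate and also attains the best possible coefficient of $\log T$ on every instance. Its regret is bounded whenever that coefficient is zero. No uniqueness, continuity or full-support assumption is needed.
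\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
In the model introduced in \cite{YLS}, round $t$ consists of choosing an arm $b_t$ from a finite set $\mathcal B$ and an action $a_t$ from a polytope $\mathcal A\subset\mathbb R^N$. The decision maker sees only the scalar reward
\begin{equation}
r_t=\langle a_t,\theta_t\rangle .
\end{equation}
The law of $\theta_t$ is determined by the arm and by the state $s_t$ of a hidden Markov chain, which all arms share and no decision affects. The possible values of $\theta_t$ are known, but all probabilities must be learned. In the cognitive radio example of \cite{YLS}, the state is the activity of a primary user, an arm is a channel, and an action spreads a transmission over sub-bands.

Suppose there are $S$ states, $B$ arms and at most $C$ reward vectors per arm and state. Theorem 1 of \cite{YLS} bounds the expected regret by
\begin{equation}\label{eq:old}
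O\left(r_{\max}SBC\,T_MT_S\left[\frac{\log(4T^{\alpha}SBC)}{\Delta^2}+SB\log_2\Big(\frac{T}{SB}+1\Big)\right]\right),\qquad \alpha>3.
\end{equation}
Here $r_{\max}$ is the range of the rewards, $T_M$ is the largest expected hitting time, and $1/T_S$ is the smallest positive transition probability. The radius $\Delta$ measures how far the probabilities can move without changing the optimal decisions. No lower bound accompanies \eqref{eq:old}. This paper improves it and proves lower bounds.

\subsection{Discussion}
The closest sequel to \cite{YLS} is \cite{GYC}, which allows Markovian local states but has no action polytope. Its logarithmic bound uses prior information on a gap and depends on hitting times and spectral gaps. Models whose state cannot be recovered have other benchmarks and polynomial regret bounds \cite{Zhou,LiStoltz}. Exogenous dynamics with known rewards are studied in \cite{Liang}, and best arm identification with a context revealed after the action is studied in \cite{Post}.

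The model is also a structured Markov decision process (MDP). For such problems the best coefficient of $\log T$ is described by the program of Graves and Lai \cite{GL}. Algorithms that track its solution appear in \cite{OSSB,Ok}. The guarantee in \cite{Ok} requires Bernoulli rewards, an interior model, and a unique solution that is continuous in the model. Boone \cite{Boone} handles ties and discontinuities in communicating MDPs, under a condition on the model class, with an $o(\log T)$ remainder. These asymptotic guarantees imply neither a minimax rate nor bounded regret.

For Gaussian linear bandits with independent contexts, \cite{Hao} gives an asymptotically optimal algorithm and proves bounded regret for a different, optimistic algorithm under a spanning condition. Asymptotic and worst-case guarantees are combined in \cite{Tirinzoni}, with minimax optimality in the non-contextual case. Adaptation to bounded regret in structured bandits is studied in \cite{Jun}. For unstructured bandits, KL-UCB-switch \cite{Switch} is both minimax and asymptotically optimal.

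Several of our tools are borrowed. State recovery by perturbing the action is from \cite{YLS}. Our confidence sets combine the radius of MOSS \cite{MOSS} with a summed divergence constraint as in \cite{Lip}, in the spirit of \cite{Switch}. Weighting an estimation error by the probability of observing its source follows \cite{WangChen}. Tracking with an optimistic fallback appears in \cite{Hao}, averaging of successive allocations in \cite{GK,DK}, and deliberate sampling of tied arms in \cite{Boone}. The minimax lower bound uses Wyner's soft covering idea \cite{Wyner}.

\textit{Contributions:} We prove a finite-time bound that is smaller than \eqref{eq:old} by a factor of order at least $T_S/\Delta$, apart from one additive term that does not depend on the algorithm. We find the minimax regret up to an absolute constant. We then give an algorithm that is simultaneously minimax optimal, asymptotically optimal on every instance, and of bounded regret on every instance where a consistent algorithm can have bounded regret. To our knowledge these three results are new. The asymptotic lower bound is a specialization of the argument of \cite{GL,Ok} and is included for completeness.

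\section{Model Formulation}
We keep the assumptions of \cite{YLS}. The set $\mathcal A$ is an $N$-dimensional compact convex polytope with vertex set $V$. The chain $(s_t)_{t\ge0}$ on $\mathcal S$ is irreducible and aperiodic, with transition matrix $P$, rows $P_x$ and stationary law $\mu$. Its initial law is arbitrary. Given the past, $b_t=b$ and $s_t=s$, the vector $\theta_t$ has law $Q_{b,s}$ on a known finite set $\Theta_{b,s}$. For each $b$ these sets are disjoint across states. The model $M=(P,Q)$ is unknown and may have zero entries. Put
\[
k_{b,s}=|\Theta_{b,s}|\le C,\qquad J=SB,\qquad D=S^2+\sum_{b,s}k_{b,s}\le S^2+SBC .
\]
Let $r_{\max}$ be the length of the smallest interval containing all $\langle a,\theta\rangle$. It is known, so in the algorithms and their analysis we rescale to $r_{\max}=1$.

Let $\mathcal Q_b$ be the set of families $q=(q_s)_{s\in\mathcal S}$ in which $q_s$ is a law on $\Theta_{b,s}$. Define
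\begin{align*}
g(P,q;x,a)&=\sum_sP(x,s)\sum_\theta q_s(\theta)\langle a,\theta\rangle, & v(P,q;x)&=\max_{a\in V}g(P,q;x,a),\\
v^*(x)&=\max_bv(P,Q_b;x), & \gamma(x,b,a)&=v^*(x)-g(P,Q_b;x,a),
\end{align*}
and $\gamma(x,b)=\min_{a\in V}\gamma(x,b,a)$. We call $(b,a)\in\mathcal B\times V$ a \emph{decision}, $(x,b)$ a \emph{pair}, and $(b,s)$ a \emph{component}. A pair is \emph{optimal} if $\gamma(x,b)=0$. We write $x_t=s_{t-1}$.

\begin{definition}[Regret]
The regret is $\bar R(T)=\E\sum_{t=1}^T\gamma(x_t,b_t,a_t)$. An algorithm is \emph{consistent} if $\bar R(T)=o(T^\alpha)$ for every $\alpha>0$ and every model.
\end{definition}

The regret in \cite{YLS} is $R(T)=T\rho^*-\sum_tr_t$, where $\rho^*=\sum_x\mu(x)v^*(x)$. Thus $\E R(T)-\bar R(T)=\sum_{t\le T}(\rho^*-\E v^*(x_t))$. This difference is the same for all algorithms and is bounded in $T$. It vanishes for a stationary start and is at most $r_{\max}T_M$ by \cite[Lemma 3]{YLS}.

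\begin{definition}[Stability Radius \cite{YLS}]
$\Delta$ is the supremum of the $\delta\in[0,1]$ with the following property. Every stochastic matrix $P'$ and family of laws $Q'$ within $\delta$ of $(P,Q)$, entry by entry, have the same optimal decisions as $(P,Q)$ at every state.
\end{definition}

\begin{definition}[Exploration Constant]\label{def:c}
For $\kappa\ge0$, a component $(b,s)$ is \emph{$\kappa$-free} if $P(y,s)>0$ and $\gamma(y,b)\le\kappa$ for some $y$. \emph{Free} means $0$-free. Let $\Lambda_\kappa(M)$ consist of the $(b,q)$, with $q\in\mathcal Q_b$, such that
\begin{itemize}
\item $\KL(Q_{b,s}\|q_s)<\infty$ for all $s$, and $q_s=Q_{b,s}$ whenever $(b,s)$ is $\kappa$-free;
\item $v(P,q;x)>v^*(x)+\kappa$ for some $x$.
\end{itemize}
For $\eta\in[0,\infty)^{\mathcal S\times\mathcal B}$ put $I_M(\eta;b,q)=\sum_{y,s}\eta_{y,b}P(y,s)\KL(Q_{b,s}\|q_s)$, and let
\begin{equation}\label{eq:cstar}
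c^*=\inf\Big\{\sum_{y,b}\eta_{y,b}\gamma(y,b):\ I_M(\eta;b,q)\ge1\text{ for all }(b,q)\in\Lambda_0(M)\Big\}.
\end{equation}
\end{definition}

\textit{Notation:} $\TV$ is total variation distance and $H^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$, so that $\TV\le H\le\sqrt{\KL}$. We write $\log_+=\max\{\log,0\}$, and $\lesssim$ hides an absolute constant. Since $r_{\max}=1$,
\begin{equation}\label{eq:lip}
|g(P,q;x,a)-g(P',q';x,a)|\le\TV(P_x,P'_x)+\sum_sP(x,s)\TV(q_s,q'_s)
\end{equation}
for all stochastic matrices $P,P'$ and all $q,q'\in\mathcal Q_b$.

\section{Optimistic Learning with Planned Exploration}
As in \cite{YLS}, a small perturbation of the action reveals $(s_t,\theta_t)$ at the end of round $t$; see Section \ref{sec:recovery}. We therefore describe algorithms that choose vertices and observe $(s_t,\theta_t)$.

\subsection{The Motivation for the Algorithms}
The proof of \eqref{eq:old} charges $r_{\max}$ per round until the relevant laws are all known to accuracy $\Delta$. The next lemma gives a smaller charge. A poorly estimated law costs only its error times the probability of sampling it. For laws $p,q$ let
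\[
\nu(q,p)=\sum_i(p_i/2-q_i)_+,\qquad \psi(q,p)=H(q,p)\ind\{H(q,p)\ge\Delta/4\}+\nu(q,p).
\]

\begin{lemma}\label{lem:gap}
Let $\Delta>0$ and let $(b^*,a^*)$ be optimal at $x$. Suppose that the decision $(b,a)$ is at least as good as $(b^*,a^*)$ at $x$ under $(\tilde P,\tilde Q)$. Then
\[
\gamma(x,b,a)\lesssim\psi(\tilde P_x,P_x)+H^2(\tilde P_x,P_x)+\sum_sP(x,s)\big[\psi(\tilde Q_{b,s},Q_{b,s})+\psi(\tilde Q_{b^*,s},Q_{b^*,s})\big].
\]
\end{lemma}

\begin{proof}
Let $p$ be a row of $P$ or one of the laws in $Q$, and let $q$ be its counterpart in $(\tilde P,\tilde Q)$. We construct a law $p''$ such that $\TV(p'',p)<\Delta$ and such that $p'=(p+p'')/2$ satisfies $\TV(p',q)\le\psi(q,p)$.

If $H(q,p)\ge\Delta/4$, take $p''=p$. Otherwise let $f=2q-p$. This vector has total mass one, and its negative part has mass $2\nu$, where $\nu=\nu(q,p)\le\TV(q,p)$. Take $p''=f_+/(1+2\nu)$. Then $\|p''-f\|_1\le4\nu$. Hence $\TV(p',q)\le\nu$ and $\TV(p'',p)\le2\nu+2\TV(q,p)<\Delta$.

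Let $G$ be the advantage of $(b^*,a^*)$ over $(b,a)$ at $x$, viewed as a bilinear function of the model. By the definition of $\Delta$, it is nonnegative at $(P'',Q)$, $(P,Q'')$ and $(P'',Q'')$. Therefore $G(P',Q')\ge\gamma(x,b,a)/4$, while $G(\tilde P,\tilde Q)\le0$. By \eqref{eq:lip},
\[
\tfrac14\gamma(x,b,a)\le2\TV(\tilde P_x,P'_x)+\sum_s\tilde P(x,s)\big[\TV(\tilde Q_{b,s},Q'_{b,s})+\TV(\tilde Q_{b^*,s},Q'_{b^*,s})\big].
\]
To finish, use $\TV\le1$ and the entrywise inequality $\tilde P\le2P+2(\sqrt{\tilde P}-\sqrt P)^2$.
\end{proof}

The second idea is that free components can be sampled without regret. Given $(b,a)$, let $\bar q\in\mathcal Q_b$ equal $Q_{b,s}$ on free components. On every other component let it be a point mass at a maximizer of $\langle a,\cdot\rangle$ over $\Theta_{b,s}$. Put $\bar g(x,b,a)=g(P,\bar q;x,a)$. This is the largest value of the decision that is compatible with the free components.

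\begin{lemma}\label{lem:c}
The constant $c^*$ is finite. Moreover, $c^*=0$ if and only if $\bar g(x,b,a)\le v^*(x)$ for all $x$, $b$ and $a\in V$.
\end{lemma}

\begin{proof}
Let $(b,q)\in\Lambda_0(M)$ and $v(P,q;x)>v^*(x)$. The pair $(x,b)$ is suboptimal, since otherwise $q$ would agree with $Q_b$ on all successors of $x$. By \eqref{eq:lip} and the inequalities of Pinsker and Jensen, $2\gamma(x,b)^2\le\sum_sP(x,s)\KL(Q_{b,s}\|q_s)$. So setting $\eta_{x,b}=1/(2\gamma(x,b)^2)$ on suboptimal pairs is feasible, and $c^*<\infty$.

If the stated condition holds, then $\Lambda_0(M)$ is empty and $c^*=0$. If it fails, mixing $\bar q$ with a small multiple of $Q_b$ gives some $(b,q)\in\Lambda_0(M)$. The linear form $I_M(\cdot;b,q)$ has finite coefficients that vanish on optimal pairs, so $c^*>0$.
\end{proof}

\subsection{Estimation of the Probability Distributions}
Let $n_x(t)$ count the transitions out of $x$ before round $t$, and let $n_{b,s}(t)$ count the samples of $Q_{b,s}$. Let $\hat M=(\hat P,\hat Q)$ be the empirical model, with uniform laws where there are no samples. Put
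\[
\beta_{b,s}(t,n)=8k_{b,s}+16\log_+\frac{t}{Jn},\qquad \ell_t=\log\big(2^SB\,t\log^2(t+2)\big).
\]
Write $n_s=n_{b,s}(t)$ and omit the states with $n_s=0$. The confidence set $\mathcal C_t(b)$ consists of the $q\in\mathcal Q_b$ that satisfy
\begin{gather}
n_sH^2(\hat Q_{b,s},q_s)\le\beta_{b,s}(t,n_s)\quad\text{for all }s,\label{eq:C1}\\
\sum_s\big[n_s\KL(\hat Q_{b,s}\|q_s)-(k_{b,s}+1)\log(n_s+1)\big]_+\le\ell_t.\label{eq:C2}
\end{gather}
It is compact and contains $\hat Q_b$.

For the analysis, we generate the process from independent stacks of i.i.d.\ samples. There is one stack $j=x$ for each row of $P$, with alphabet size $k_j=S$, and one stack $j=(b,s)$ for each component. Thus there are at most $2J$ stacks, and $\sum_jk_j=D$. The state sequence is independent of the component stacks. Let $H_{j,n}$ be the distance $H$ between the law of stack $j$ and the empirical law of its first $n$ entries. For a component $j$ put
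\[
Z_j(t)=\sup\{H_{j,n}^2:\ n\ge1,\ nH_{j,n}^2>\beta_j(t,n)\},\qquad\sup\emptyset=0 .
\]

\begin{lemma}\label{lem:conc}
For all integers $m,t\ge1$ and all $z>0$,
\begin{equation}\label{eq:conc}
\Pr\Big(\sup_{n\ge m}H_{j,n}^2\ge z\Big)\le2^{k_j}e^{-mz/2},\qquad \Pr(Z_j(t)>z)\lesssim\Big(\frac{J}{tz}\Big)^2 .
\end{equation}
In particular, $\E Z_j(t)\lesssim J/t$. Moreover, there is a random time $\tau_0\ge1$ with $\E\tau_0\lesssim1$ such that every $Q_b$ satisfies \eqref{eq:C2} for all $t\ge\tau_0$.
\end{lemma}

Appendix \ref{app:conc} contains the proof. In the following algorithms, ties are broken by a fixed rule.

\medskip\noindent\textbf{Algorithm 1.} Every round is \emph{optimistic}. It finds $(b_t,a_t,\tilde q)$ maximizing $g(\hat P,q;x_t,a)$ over $b\in\mathcal B$, $a\in V$ and $q\in\mathcal C_t(b)$, and plays $(b_t,a_t)$.
\medskip

The second algorithm adds a small number of auxiliary rounds. Let $N_t(y,b)$ count the rounds $t'<t$ with $(x_{t'},b_{t'})=(y,b)$. A pair is \emph{rare} if $N_t(y,b)<t^{1/4}$. The \emph{leader} $b^\#(y)$ is an arm maximizing $N_t(y,\cdot)$. Playing $b$ \emph{greedily} means using a vertex that maximizes $g(\hat P,\hat Q_b;x_t,\cdot)$.

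The algorithm keeps targets $L(y,b)$. A pair is \emph{due} if it is rare and either $N_t(y,b)<L(y,b)$ or
\begin{equation}\label{eq:tie}
v(\hat P,\hat Q_b;y)+(N_t(y,b)+1)^{-1/4}\ge v(\hat P,\hat Q_{b^\#(y)};y).
\end{equation}
The targets are built from plans, obtained by applying Definition \ref{def:c} to $\hat M$ and its gaps $\hat\gamma$. The plan $\eta^{(i)}$ is a solution of
\begin{equation}\label{eq:plan}
\min\Big\{\sum_{y,b}\eta_{y,b}\hat\gamma(y,b):\ \eta\in[1/i,i]^{\mathcal S\times\mathcal B},\ \ I_{\hat M}(\eta;\cdot)\ge1\text{ on }\Lambda_{i^{-1/4}}(\hat M)\Big\}.
\end{equation}
If \eqref{eq:plan} is infeasible, $\eta^{(i)}$ is the all-ones vector.

\medskip\noindent\textbf{Algorithm 2.} Start with $L=0$, a counter $U=0$, and no pending request. In round $t$:
\begin{enumerate}
\item If no request is pending, $U<\sqrt t$, and some pair is due, make one due pair the pending request.
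\item If the pending request is $(x_t,b)$ for some $b$, play $b$ greedily, clear the request, and increase $U$ by one. This is a \emph{service} round.
\item Otherwise, if a request is pending and $U<\sqrt t$, play $b^\#(x_t)$ greedily and increase $U$ by one. This is a \emph{waiting} round.
\item Otherwise, play an optimistic round. Call it \emph{exploratory} if $(x_t,b_t)$ is rare. In the $i$th exploratory round, compute $\eta^{(i)}$ from the data preceding the round and add $i\eta^{(i)}$ to $L$.
\end{enumerate}

\subsection{Main Theorem: Upper and Lower Bounds on the Regret}

\begin{theorem}\label{thm:main}
The following hold for every model and every $T\ge2$.
\begin{enumerate}
\item[(a)] If $\Delta>0$, Algorithm 1 satisfies
\begin{equation}\label{eq:new}
\bar R(T)\lesssim r_{\max}\Big(\frac{D+SB\log T}{\Delta}+D\log T\Big).
\end{equation}
\item[(b)] Both algorithms satisfy $\bar R(T)\lesssim r_{\max}\sqrt{DT}$.
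\item[(c)] Algorithm 2 satisfies $\limsup_{T\to\infty}\bar R(T)/\log T\le c^*$. If $c^*=0$, then $\sup_T\bar R(T)<\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
The following hold even if $(s_t,\theta_t)$ is revealed after each round.
\begin{enumerate}
\item[(a)] Every consistent algorithm satisfies $\liminf_{T\to\infty}\bar R(T)/\log T\ge c^*$ on every model.
\item[(b)] Let $S,C\ge2$, $B\ge1$ and $T\ge S^2+SBC$. There are $\mathcal A$ and $(\Theta_{b,s})$, with $|\Theta_{b,s}|\le C$ and $r_{\max}\le2$, such that every algorithm has $\bar R(T)\gtrsim\sqrt{(S^2+SBC)T}$ on some model with uniform $s_0$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:main} is proved in the next section and Theorem \ref{thm:lower} in Appendix \ref{app:lower}. Neither algorithm needs $T$, $\Delta$ or any other information about $M$.

To compare \eqref{eq:new} with \eqref{eq:old}, fix a starting state. The hitting times of the other states are distinct positive integers, so $T_M\ge S/2$ and $D\lesssim SBC\,T_M$. The right side of \eqref{eq:new} is $O(r_{\max}D\log T/\Delta)$. The gain is therefore of order at least $T_S/\Delta$, and at least $T_MT_S/\Delta$ when $S\le BC$. It is remarked in \cite{YLS} that $T_S$ can be removed by estimating joint laws, but that change leaves $T_M$ and $\Delta^{-2}$ in place. Finally, a tie between decisions can force $\Delta=0$. Then \eqref{eq:old} gives no bound, while (b) and (c) still apply.

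\section{Proof of Theorem \ref{thm:main}}
We treat three sources of regret in turn:
\begin{itemize}
\item the perturbations that reveal the state, and the rounds before $\tau_0$;
\item the optimistic rounds, which give parts (a) and (b);
\item the planned exploration, which gives part (c).
\end{itemize}

\subsection{Regret Caused by State Recovery and by the Initial Rounds}\label{sec:recovery}
Since $\mathcal A$ has full dimension, there is $a^\circ\in\mathcal A$ such that $\langle a^\circ,\cdot\rangle$ is injective on $\bigcup_{b,s}\Theta_{b,s}$. For a vertex $a$ and $\theta\ne\theta'$ in this union, the affine function $\delta\mapsto\langle(1-\delta)a+\delta a^\circ,\theta-\theta'\rangle$ has at most one root. In round $t$ we play $(1-\delta)a_t+\delta a^\circ$, where $\delta\in(0,2^{-t})$ avoids all these roots. The reward then determines $\theta_t$, and disjointness determines $s_t$. The total cost is at most one. A preliminary round with action $a^\circ$ reveals $s_0$ and also costs at most one.

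The rounds before $\tau_0$ have expected cost $\lesssim1$. Algorithm 2 has at most $\sqrt T+2$ service and waiting rounds up to time $T$. Hence for (a) and (b) it suffices to consider optimistic rounds $t\ge\tau_0$.

\subsection{Regret Caused by Optimistic Rounds}
The true law may violate \eqref{eq:C1}, so we use a substitute. Let $Q^\circ_{b,s}=\hat Q_{b,s}$ if $Q_{b,s}$ violates \eqref{eq:C1} at time $t$, and let $Q^\circ_{b,s}=Q_{b,s}$ otherwise. This replacement does not increase the left side of \eqref{eq:C2}. Thus $Q_b^\circ\in\mathcal C_t(b)$ for $t\ge\tau_0$.

Fix an optimal decision $(b^*,a^*)$ for each state, and abbreviate $(x_t,b_t,a_t)$ to $(x,b,a)$. Then
\begin{equation}\label{eq:opt}
g(\hat P,\tilde q;x,a)\ge g(\hat P,Q^\circ_{b^*};x,a^*),\qquad H^2(Q^\circ_{b^*,s},Q_{b^*,s})\le Z_{b^*,s}(t).
\end{equation}

Define widths by $W_{j,0}=\sqrt2$ and, for $n\ge1$,
\[
W_{j,n}=H_{j,n}\ \text{ for rows},\qquad W_{j,n}=\min\big\{\sqrt2,\ H_{j,n}+\sqrt{\beta_j(T,n)/n}\big\}\ \text{ for components}.
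\]
Write $W_j(t)=W_{j,n_j(t)}$. For $t\le T$ we have $H(\hat P_x,P_x)\le W_x(t)$ and $H(\tilde q_s,Q_{b,s})\le W_{b,s}(t)$. By \eqref{eq:conc},
\begin{equation}\label{eq:W4}
\E W_{j,n}^4\lesssim n^{-2}\big(k_j+\log_+(T/(Jn))\big)^2\qquad(n\ge1).
\end{equation}

\begin{lemma}\label{lem:sum}
For $0<z\le1$, we have $\sum_{n\ge0}\E\big[W_{j,n}\ind\{W_{j,n}\ge z\}\big]\lesssim\big(k_j+\log_+(Tz^2/J)\big)/z$.
\end{lemma}

This lemma is proved in Appendix \ref{app:conc}. Next, let $f_{j,n}\ge0$ be a function of the first $n$ entries of stack $j$, and put $f_j(t)=f_{j,n_j(t)}$. Given the past and $b_t$, the state $s_t$ has law $P_{x_t}$. Round $t$ increases both $n_{x_t}$ and $n_{b_t,s_t}$. Consequently, for any algorithm,
\begin{equation}\label{eq:charge}
\E\sum_{t\le T}\Big[f_{x_t}(t)+\sum_sP(x_t,s)f_{b_t,s}(t)\Big]=\E\sum_{t\le T}\big[f_{x_t}(t)+f_{b_t,s_t}(t)\big]\le\sum_j\sum_{n<T}\E f_{j,n}.
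\end{equation}
This step takes the place of a hitting-time argument.

\textit{Proof of (b).} We may assume $T\ge D$. By \eqref{eq:lip} and \eqref{eq:opt},
\[
\gamma(x,b,a)\le2W_x(t)+\sum_sP(x,s)\Big[W_{b,s}(t)+\sqrt{Z_{b^*,s}(t)}\Big].
\]
The variables $Z_j(t)$ are independent of $x_t$, so they contribute $\lesssim\sum_{t\le T}\sqrt{J/t}\lesssim\sqrt{DT}$. For the widths, take $z=\sqrt{D/T}$ and use $W\le z+W\ind\{W\ge z\}$. By \eqref{eq:charge} and Lemma \ref{lem:sum}, they contribute
\[
\lesssim zT+\frac{D+J\log(D/J)}{z}\lesssim\sqrt{DT}.
\]

\textit{Proof of (a).} Apply Lemma \ref{lem:gap} with $\tilde P=\hat P$ and $\tilde Q_b=\tilde q$. If $b^*\ne b$, take $\tilde Q_{b^*}=Q^\circ_{b^*}$; the hypothesis is then \eqref{eq:opt}. If $b^*=b$, the hypothesis holds because $a$ maximizes $g(\hat P,\tilde q;x,\cdot)$.

We use two facts about $\nu$. First, $(\sqrt{p_i}-\sqrt{q_i})^2-(p_i/2-q_i)=(\sqrt{p_i/2}-\sqrt{2q_i})^2\ge0$, so $\nu\le H^2$ and $\psi\le5H^2/\Delta$. Second, $q_i<p_i/2$ implies $p_i\le12H^2(q,p)$. There are four kinds of terms to sum.
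\begin{enumerate}
\item The terms $\psi(Q^\circ_{b^*,s},Q_{b^*,s})\le5Z_{b^*,s}(t)/\Delta$ contribute $\lesssim J\log T/\Delta$.
\item The terms $H^2(\hat P_x,P_x)$ contribute $\lesssim S^2\log T$, by \eqref{eq:charge} and $\E H_{x,n}^2\lesssim S/n$.
\item The indicator parts of $\psi(\hat P_x,P_x)$ and $\psi(\tilde q_s,Q_{b,s})$ contribute $\lesssim(D+J\log T)/\Delta$, by \eqref{eq:charge} and Lemma \ref{lem:sum} with $z=\Delta/4$.
\item For a stack $j$ with law $p$, the remaining part $\nu$ is at most $f_j(t)$, where
\[
f_{j,n}=\min\Big\{W_{j,n}^2,\ \sum_ip_i\ind\{12W_{j,n}^2\ge p_i\}\Big\}.
\]
Put $\xi=k_j+\log T$. By \eqref{eq:W4}, $\sum_{n<T}\E W_{j,n}^2\lesssim\xi\log T$. For $p_i>0$, Markov's inequality gives $\Pr(12W_{j,n}^2\ge p_i)\lesssim\min\{1,\xi^2/(np_i)^2\}$, whose sum over $n$ is $\lesssim\xi/p_i$. Hence $\sum_{n<T}\E f_{j,n}\lesssim\xi\min\{\log T,k_j\}\le2k_j\log T$. These terms contribute $\lesssim D\log T$.
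\end{enumerate}
Adding the four contributions proves \eqref{eq:new}.

\subsection{Regret Caused by Planned Exploration}
Consider Algorithm 2 and fix $0<\epsilon<1/10$. Here and in Appendix \ref{app:props}, the constants $K$ and those in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the instance and on $\epsilon$. They do not depend on time or on the sample path. That appendix constructs a random time $\tau\ge1$ with $\E\tau<\infty$ and proves that the following propositions hold almost surely.

\begin{proposition}\label{prop:regular}
There are $K_0,K_1$ such that, for $t\ge K_1\tau$:
\begin{enumerate}
\item[(i)] waiting rounds and non-exploratory optimistic rounds have zero regret;
\item[(ii)] if $N_t(y,b)\ge K_0\tau^{1/5}$, then greedy play of $b$ at $y$ costs exactly $\gamma(y,b)$, and \eqref{eq:tie} holds if and only if $\gamma(y,b)=0$;
\item[(iii)] no pair is due at the start of an optimistic round.
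\end{enumerate}
\end{proposition}

Let $d_0\in(0,1]$ be a lower bound on all positive values of $\gamma(y,b)$ and of $\bar g(x,b,a)-v^*(x)$. Set
\[
A=\frac{c^*+1}{d_0},\qquad\lambda=\frac{\epsilon}{2A},\qquad\kappa=\frac{\lambda d_0}{2},\qquad i_0=\lceil K_2\tau^{1/4}\rceil,\qquad\sigma_i=\sum_{i_0\le l<i}l,
\]
where $K_2$ is chosen last and is sufficiently large.

\begin{proposition}\label{prop:plan}
Every plan with $i\ge i_0$ satisfies $\sum_{y,b}\eta^{(i)}_{y,b}\gamma(y,b)\le c^*+\epsilon$, and $I_M(\eta^{(i)};\cdot)\ge1-\epsilon$ on $\Lambda_\kappa(M)$.
\end{proposition}

\begin{proposition}\label{prop:stop}
If $i>i_0$ and the $i$th exploratory round occurs at time $t$, then $c^*>0$ and $\sigma_i\le(1+10\epsilon)\log t$.
\end{proposition}

\textit{Proof of (c).} Let $X$ be the number of exploratory rounds up to time $T$, and let $L_T$ denote the final targets. The rounds before $K_1\tau$, and the service of a request pending at that time, cost $O(\tau)$. Apart from these, only exploratory and service rounds cost anything.

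Each request is served before the next one is issued, and serving it increases the count of its pair. So $O(\tau^{1/5})$ requests are issued with $N_t(y,b)<K_0\tau^{1/5}$. By Proposition \ref{prop:regular}(ii), each remaining request costs $\gamma(y,b)$. If this cost is positive, the request was issued because $N_t(y,b)<L(y,b)$, which happens at most $L_T(y,b)+1$ times. The regret along the sample path is therefore at most
\[
O(\tau)+X+\sum_{y,b}\gamma(y,b)L_T(y,b)\le O(\tau)+X+Ji_0^3+(c^*+\epsilon)(\sigma_X+X).
\]
Here we used $\eta^{(l)}\le l$ for $l<i_0$, and Proposition \ref{prop:plan} for the later plans. Note that $i_0^3=O(\tau)$.

If $c^*=0$, Proposition \ref{prop:stop} gives $X\le i_0$ and $\sigma_X=0$. The bound is then $O(\tau)$, which has finite expectation. In general $\sigma_X\le(1+10\epsilon)\log T$, and hence $X\le i_0+2\sqrt{\log T}$. Taking expectations gives
\[
\limsup_{T\to\infty}\frac{\bar R(T)}{\log T}\le(c^*+\epsilon)(1+10\epsilon).
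\]
The algorithm does not depend on $\epsilon$, so letting $\epsilon\to0$ completes the proof. \qed

\section{Examples and Further Discussion}
\subsection{Instances with Bounded Regret}
By Lemma \ref{lem:c} and the two theorems, a consistent algorithm can have bounded regret exactly when $\bar g(x,b,a)\le v^*(x)$ for all $x,b,a$. Algorithm 2 has bounded regret on all these instances at once. The condition holds whenever every component is free. This covers every instance with one arm. It also covers every instance in which $P$ has positive entries and each arm is optimal, possibly in a tie, at some state.

\subsection{Tightness of the Dependence on $\Delta$}
Let $S\ge2$ and let $P$ be the lazy cycle $P(x,x)=P(x,x+1)=1/2$. Take $\mathcal A=[0,1]$ and $\Theta_{b,s}=\{u_s,1+u_s\}$, with distinct $u_s\in(0,1)$. The larger value has probability $1/2+\delta$ for arm 1 and $1/2$ for the other arms, where $0<\delta\le1/12$. Then $\Delta=\delta/2$, and $\gamma(y,b)=\delta$ for $b\ne1$.

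For $b\ne1$, raise this probability to $1/2+3\delta$ in a single state $s$. The result lies in $\Lambda_0(M)$ and has divergence $\lesssim\delta^2$. Hence every feasible $\eta$ has $\sum_y\eta_{y,b}P(y,s)\gtrsim\delta^{-2}$. Summing over $s$ and $b\ne1$ gives $c^*\gtrsim S(B-1)/\Delta$. For $B\ge2$, no consistent algorithm can therefore improve the order of the term $SB\log T/\Delta$ in \eqref{eq:new}.

\subsection{Limitations}
The bound \eqref{eq:new} is proved for Algorithm 1 only. The remainder in Theorem \ref{thm:main}(c) depends on the instance and is not made explicit. The minimax lower bound ranges over polytopes and dimensions, so a particular polytope may allow a better rate. The guarantees are statistical: we do not claim that the optimistic step or \eqref{eq:plan} can be solved in polynomial time, and we report no simulations.

\section{Conclusion}
Slow mixing and rare transitions need not multiply the logarithmic regret of the restless hidden Markov bandit with linear rewards, and the correct dependence on the stability radius is $1/\Delta$. The minimax regret has order $\sqrt{(S^2+SBC)T}$. On a fixed instance, the best regret of a consistent algorithm is either bounded or asymptotic to $c^*\log T$ with $c^*>0$. Algorithm 2 attains both the minimax and the instance-wise optimum.

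\appendices
\section{Proofs of Lemmas \ref{lem:conc} and \ref{lem:sum}}\label{app:conc}
\begin{proof}[Proof of Lemma \ref{lem:conc}]
Let $\hat p_n$ be the empirical law of $n$ independent samples from a law $p$ on $k$ points. Agrawal \cite{Agrawal} proved that $\E e^{u\,n\KL(\hat p_n\|p)}\le(1-u)^{-(k-1)}$ for $0\le u<1$. The sequence $(\hat p_n)$ is a reverse martingale, and $q\mapsto e^{m\KL(q\|p)/2}$ is convex. Doob's inequality, the case $u=1/2$, and $H^2\le\KL$ give the first bound in \eqref{eq:conc}.

Suppose $Z_j(t)>z$. Then there are a power of two $m\ge1$ and $n\in[m,2m)$ with $H_{j,n}^2\ge\max\{z,\beta_j(t,2m)/(2m)\}$. Bound the maximum below by the average. For fixed $m$, the event has probability at most
\[
2^{k_j}e^{-\beta_j(t,2m)/8-mz/4}\le(2Jm/t)^2e^{-mz/4}.
\]
Summing over powers of two gives the second bound. Integrating it gives the bound on $\E Z_j(t)$.

There are at most $(n+1)^{k-1}$ possible empirical laws, and each such law $q$ has probability at most $e^{-n\KL(q\|p)}$. So $\E e^{n\KL(\hat p_n\|p)}\le(n+1)^{k-1}$. For the stack $(b,s)$ put
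\[
Y_{b,s}=\sup_{n\ge1}\big[n\KL(\hat p_n\|p)-(k+1)\log(n+1)\big]_+ .
\]
These variables are independent, and $\E e^{Y_{b,s}}\le1+\sum_{n\ge1}(n+1)^{-2}\le2$. Let $\tau_0$ be the first $t\ge1$ with $\max_b\sum_sY_{b,s}\le\ell_t$. Then $\Pr(\tau_0>t)\le B2^Se^{-\ell_t}=1/(t\log^2(t+2))$, which is summable. Since $\ell_t$ increases, the last claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
Put $\xi=k_j+\log_+(Tz^2/J)$ and $n_0=\xi/z^2\ge1$. Then $k_j+\log_+(T/(Jn))\le\xi+\log_+(n_0/n)$. Bound the summand by $\E W_{j,n}$ for $n\le n_0$ and by $\E W_{j,n}^4/z^3$ for $n>n_0$. By \eqref{eq:W4}, the sum is
\[
\lesssim1+\sum_{1\le n\le n_0}\sqrt{\frac{\xi+\log(n_0/n)}{n}}+\sum_{n>n_0}\frac{\xi^2}{n^2z^3}\lesssim\sqrt{\xi n_0}+\frac{\xi^2}{n_0z^3}=\frac{2\xi}{z}.\qedhere
\]
\end{proof}

\section{Proofs of Propositions \ref{prop:regular}--\ref{prop:stop}}\label{app:props}
\subsection{The Time $\tau$}
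Let $\tau\ge\tau_0$ be the least integer such that the following hold for all $n\ge\tau^{1/5}$ and all $t\ge\tau$.
\begin{enumerate}
\item[(E1)] $H_{j,n}\le n^{-1/3}$ for every stack $j$.
\item[(E2)] If $(y,b)$ is played at least $n$ times, each $s$ is the next state in at least a fraction $P(y,s)-n^{-1/3}$ of its first $n$ plays.
\item[(E3)] Each $y$ occurs at least $\mu(y)t/2$ times among $x_1,\dots,x_{t-1}$, and at least once among $x_t,\dots,x_{t+\lfloor t^{1/8}\rfloor}$.
\item[(E4)] $Z_j(t)\le t^{-1/4}$ for every component $j$.
\end{enumerate}
By \eqref{eq:conc} and the Azuma--Hoeffding inequality, (E1) or (E2) fails at $n$ with probability $O(e^{-n^{1/3}/2})$. Hitting and return times of a finite irreducible chain have exponential tails, so (E3) fails at $t$ with probability $O(e^{-\Omega(t^{1/8})})$. The last failures of (E1)--(E3) thus have finite moments of all orders. Since $Z_j(t)$ is nonincreasing in $t$, \eqref{eq:conc} shows that (E4) fails somewhere in $[2^m,2^{m+1})$ with probability $O(2^{-3m/2})$. Its last failure has finite mean. Hence $\E\tau<\infty$.

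We record three consequences, valid for $t\ge K\tau$ with $K$ large.
\begin{enumerate}
\item[(F1)] Suppose $n=N_t(y,b)\ge K\tau^{1/5}$ and $P(y,s)>0$. Then $n_{b,s}(t)=\Omega(n)$ by (E2). By (E1), $\hat P_y$ and $\hat Q_{b,s}$ are within $O(n^{-1/3})$ of the true laws.
\item[(F2)] Suppose $(y,b)$ is not rare and $P(y,s)>0$. By (F1) and \eqref{eq:C1}, every $q\in\mathcal C_t(b)$ has $\TV(q_s,Q_{b,s})=O(t^{-1/12})$.
\item[(F3)] In an optimistic round, $g(P,\tilde q;x_t,a_t)\ge v^*(x_t)-O(t^{-1/8})$. This follows from \eqref{eq:opt} and (E4), because (E1) and (E3) put $\hat P$ within $O(t^{-1/3})$ of $P$.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prop:regular}]
(i) By (F2) and (F3), a non-exploratory optimistic round has gap $O(t^{-1/12})$. There are finitely many gaps, so this gap is zero for $t\ge K\tau$ with $K$ large. After that time a suboptimal pair is played only while it is rare, or in a service or waiting round. Its count is thus at most $K\tau+t^{1/4}+\sqrt t+3$. By (E3), the leader at $y$ has count at least $\mu(y)t/(2B)$. For $t\ge K_1\tau$ with $K_1$ large, all leaders are therefore optimal. By (F1), so are their greedy actions.

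(ii) Let $n=N_t(y,b)$. By (F1), all estimated values of arm $b$ at $y$ have error $O(n^{-1/3})$. For large $K_0$, the greedy vertex is therefore a best vertex for that arm. The leader is optimal and has at least $n$ plays, so
\[
v(\hat P,\hat Q_{b^\#(y)};y)-v(\hat P,\hat Q_b;y)=\gamma(y,b)+O(n^{-1/3}).
\]
For large $K_0$, this is at most $(n+1)^{-1/4}$ exactly when $\gamma(y,b)=0$.

(iii) Requests are issued only for rare pairs, so at most $J(t^{1/4}+1)$ are issued by time $t$. By (E3), each is pending for at most $t^{1/8}+1$ rounds between times $\tau$ and $t$. Hence, for $t\ge K_1\tau$ with $K_1$ large,
\[
U\le\sqrt\tau+2+J(t^{1/4}+1)(t^{1/8}+1)<\sqrt t .
\]
Step 4 is then reached only when no request is pending and no pair is due.
\end{proof}

\subsection{Late Exploratory Rounds}
Suppose the $i$th exploratory round occurs at time $t$, with $i\ge i_0$. Every exploratory round increases the count of a rare pair, so $i\le2Jt^{1/4}$. A large $K_2$ therefore makes both $i$ and $t/\tau$ as large as we need.

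Each earlier plan added at least one to every target. By Proposition \ref{prop:regular}(iii), every pair satisfies
\begin{equation}\label{eq:counts}
N_t(y,b)\ge\min\{t^{1/4},L(y,b)\}\ge i/(2J).
\end{equation}
By parts (ii) and (iii) of that proposition, no optimal pair is rare.

Every state has a predecessor. So (F1) gives $n_j(t)=\Omega(i)$ for every stack, and every empirical law $\hat p$ is within $O(i^{-1/3})$ of its true law $p$. Almost surely $\hat p$ gives no mass to the null points of $p$. Hence, for $\zeta=Ki^{-1/3}$ with a suitable $K$,
\begin{equation}\label{eq:mult}
(1-\zeta)p\le\hat p\quad\text{and}\quad(1-\zeta)\hat p\le p\qquad\text{entry by entry.}
\end{equation}
In particular, $\hat P$ and $P$ have the same support, and $|\hat\gamma-\gamma|=O(\zeta)$. So the $i^{-1/4}$-free components of $\hat M$ are exactly the free components of $M$. Since $\kappa<d_0$, these are also the $\kappa$-free components of $M$.

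We move alternatives between the two models as follows. If two laws satisfy $(1-\zeta)p\le p'$, write $p'=(1-\zeta)p+\zeta\rho$ with $\rho$ a law. The \emph{transfer from $p$ to $p'$} is the map $\phi(q)=(1-\zeta)q+\zeta\rho$. Using joint convexity of $\KL$, we have
\begin{equation}\label{eq:transfer}
\phi(p)=p',\qquad\TV(\phi(q),q)\le\zeta,\qquad\KL(p'\|\phi(q))\le\KL(p\|q).
\end{equation}
By \eqref{eq:mult}, we can transfer componentwise from $\hat Q$ to $Q$, and also from $Q$ to $\hat Q$.

\begin{proof}[Proof of Proposition \ref{prop:plan}]
Fix $\eta^*$ feasible for \eqref{eq:cstar}, with positive entries and cost at most $c^*+\epsilon/2$. Transfer from $\hat Q$ to $Q$ maps $\Lambda_{i^{-1/4}}(\hat M)$ into $\Lambda_0(M)$. Indeed, it respects free components, and it changes the margin $v-v^*$ by $O(\zeta)<i^{-1/4}$. By \eqref{eq:mult} and \eqref{eq:transfer}, every $(b,q)\in\Lambda_{i^{-1/4}}(\hat M)$ satisfies
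\[
I_{\hat M}(\eta^*;b,q)\ge(1-\zeta)I_M(\eta^*;b,\phi(q))\ge1-\zeta .
\]
For large $i$, the vector $\eta^*/(1-\zeta)$ is therefore feasible for \eqref{eq:plan}. Hence $\sum\eta^{(i)}\hat\gamma\le c^*+\epsilon/2+O(\zeta)$. The first claim follows because $\gamma\le(1+O(\zeta))\hat\gamma$ entrywise.

In the same way, transfer from $Q$ to $\hat Q$ maps $\Lambda_\kappa(M)$ into $\Lambda_{i^{-1/4}}(\hat M)$, since $\kappa-O(\zeta)>i^{-1/4}$. For $(b,q)\in\Lambda_\kappa(M)$ this gives
\[
I_M(\eta^{(i)};b,q)\ge(1-\zeta)I_{\hat M}(\eta^{(i)};b,\phi(q))\ge1-\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stop}]
Let $(b,a,\tilde q)$ be the optimistic choice at $x=x_t$, and write $n_s=n_{b,s}(t)$. The pair $(x,b)$ is rare, so it is suboptimal. Obtain $q^\dagger$ from $\tilde q$ by resetting the free components to their true laws. No optimal pair is rare, so (F2) and (F3) give
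\begin{equation}\label{eq:dagger}
\bar g(x,b,a)\ge g(P,q^\dagger;x,a)\ge v^*(x)-O(t^{-1/12}).
\end{equation}

\textit{Step 1: $\bar g(x,b,a)>v^*(x)$.} Suppose not. Since $\gamma(x,b)\ge d_0$, \eqref{eq:dagger} implies $\bar g(x,b,a)>g(P,Q_b;x,a)$. So there is a non-free component $(b,s)$ with $P(x,s)>0$, and a point $\theta$ with $Q_{b,s}(\theta)>0$ that does not maximize $\langle a,\cdot\rangle$ on $\Theta_{b,s}$.

By our supposition and \eqref{eq:dagger}, $\bar g(x,b,a)-g(P,q^\dagger;x,a)=O(t^{-1/12})$. This difference is at least a positive constant times $\tilde q_s(\theta)$. Thus $\tilde q_s(\theta)=O(t^{-1/12})$, and by data processing,
\[
\KL(\hat Q_{b,s}\|\tilde q_s)\ge\hat Q_{b,s}(\theta)\log\frac1{\tilde q_s(\theta)}-\log2=\Omega(\log t).
\]
Since $n_s=\Omega(i)$, the left side of \eqref{eq:C2} is $\Omega(i\log t)$. For large $K_2$ this exceeds $\ell_t$, a contradiction. By Lemma \ref{lem:c}, it follows that $c^*>0$.

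\textit{Step 2: an alternative close to $\tilde q$.} Let $q'$ equal $Q_b$ on free components. On the others, let it be the transfer of $\tilde q$ from $\hat Q$ to $Q$. Put $q''=(1-\lambda)q'+\lambda\bar q$. By \eqref{eq:dagger} and Step 1,
\[
g(P,q'';x,a)\ge v^*(x)+\lambda d_0-O(\zeta+t^{-1/12})>v^*(x)+\kappa .
\]
Write $\delta_s=\KL(\hat Q_{b,s}\|\tilde q_s)$, which is finite by \eqref{eq:C2}. On non-free components, $q''\ge(1-\lambda)q'$ and \eqref{eq:transfer} give $\KL(Q_{b,s}\|q''_s)\le\delta_s+2\lambda$. Hence $(b,q'')\in\Lambda_\kappa(M)$.

\textit{Step 3: the information collected.} Let $\bar\eta=\sigma_i^{-1}\sum_{i_0\le l<i}l\eta^{(l)}$ and $\omega_s=\sum_y\bar\eta_{y,b}P(y,s)$. By linearity, $\bar\eta$ satisfies both conclusions of Proposition \ref{prop:plan}. In particular, its entries on suboptimal pairs sum to at most $A$.

Let $\sum'$ run over the $s$ for which $(b,s)$ is not free. Only suboptimal pairs contribute to these $\omega_s$, so $\sum'\omega_s\le A$. From $I_M(\bar\eta;b,q'')\ge1-\epsilon$ and $2\lambda A=\epsilon$, we get $\sum'\omega_s\delta_s\ge1-2\epsilon$.

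Put $m=\min\{\sigma_i,2\log t\}$. We have $L\ge\sigma_i\bar\eta$ and $2A\log t\le t^{1/4}$. So \eqref{eq:counts} gives $N_t(y,b)\ge m\bar\eta_{y,b}$ on suboptimal pairs. By (E2), $n_s\ge(1-\epsilon)m\omega_s$ on non-free components. Also $(k_{b,s}+1)\log(n_s+1)\le2\lambda n_s$, because $n_s=\Omega(i)$. Thus \eqref{eq:C2} yields
\[
(1+\epsilon)\log t\ge\ell_t\ge{\sum}'n_s(\delta_s-2\lambda)_+\ge(1-\epsilon)(1-3\epsilon)m .
\]
It follows that $m\le(1+10\epsilon)\log t<2\log t$, and therefore $m=\sigma_i$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\subsection{The Asymptotic Bound}
Take $(b,q)\in\Lambda_0(M)$ with $v(P,q;x)>v^*(x)$, and obtain $M'$ from $M$ by replacing $Q_b$ with $q$. At $x$, arm $b$ is suboptimal under $M$ and is the only optimal arm under $M'$. Let $F=\{N_{T+1}(x,b)\ge\mu(x)T/4\}$. Except with exponentially small probability, $x$ is visited at least $\mu(x)T/2$ times. Consistency and Markov's inequality therefore give $\Pr_M(F)+\Pr_{M'}(F^c)=o(T^{\alpha-1})$ for every $\alpha>0$.

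By the chain rule, the divergence between the two laws of the history is $I_M(\E N_{T+1};b,q)$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LS} states that $\Pr_M(F)+\Pr_{M'}(F^c)\ge\frac12e^{-\KL}$. Hence $\liminf_TI_M(\E N_{T+1};b,q)/\log T\ge1$.

We may assume that $\liminf\bar R(T)/\log T$ is finite. Choose a subsequence attaining it along which $\E N_{T+1}(y,b)/\log T$ converges to some $\eta_{y,b}$ for each suboptimal pair. Put $\eta_{y,b}=0$ on optimal pairs, which do not contribute to $I_M$ on $\Lambda_0(M)$. Then $\eta$ is feasible for \eqref{eq:cstar}, and its cost is at most the lower limit. This proves (a).

\subsection{The Terms $S\sqrt T$ and $\sqrt{SCT}$}
For $w\in[-1,1]^m$ and $0<\epsilon\le1/2$, define a law on the signed basis vectors of $\mathbb R^m$ by $Q_w(\pm e_i)=(1\pm\epsilon w_i)/(2m)$. Its mean is $\epsilon w/m$. We apply Assouad's method to two families. In both, all arms are identical, $\mathcal A=[-1,1]^N$, and there are $d=Sm\le T$ independent uniform signs $w_{s,i}$.
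\begin{itemize}
\item Take $m=\lfloor C/2\rfloor$, $N=Sm$, and $P$ uniform. State $s$ has its own block of $m$ coordinates, on which $Q_{b,s}=Q_{w_s}$. A round has label $(s,i)$ if $\theta_t=\pm e_i$ in block $s$.
\item Take $m=N=\lfloor S/2\rfloor$. Identify the states with the vectors $\pm e_i$, together with $0$ if $S$ is odd, and let $\Theta_{b,s}=\{s\}$. Put $P(x,\pm e_i)=(1\pm\epsilon w_{x,i})/S$, and $P(x,0)=1/S$ if $S$ is odd. A round has label $(x,i)$ if $x_t=x$ and $s_t=\pm e_i$.
\end{itemize}
In both families $v^*\ge2\epsilon/3$. A round with label $\iota$ pays one coordinate of $a_t$ times a sign of mean $\epsilon w_\iota$. An unlabelled round pays zero. Let $n_\iota$ count the rounds with label $\iota$, and let $Y_\iota$ be the sum of that coordinate over them. Then $|Y_\iota|\le n_\iota$, and the expected total reward is $\epsilon\sum_\iota\E[w_\iota Y_\iota]$.

Fix $w$. Given the history up to round $t-2$, round $t$ has label $\iota$ with probability at most $2/d$. Hence $\E n_\iota\le2T/d$ and $\E n_\iota^2\le3\E n_\iota+(2T/d)^2\le10(T/d)^2$. Let $\Pr_\pm$ be the laws of the history for $w_\iota=\pm1$, with the other signs fixed. Then
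\[
\KL({\Pr}_+\|{\Pr}_-)=\epsilon\log\frac{1+\epsilon}{1-\epsilon}\,\E_+n_\iota\le6\epsilon^2T/d .
\]
By the Cauchy--Schwarz inequality,
\[
|\E_+Y_\iota-\E_-Y_\iota|\le H({\Pr}_+,{\Pr}_-)\sqrt{2\E_+Y_\iota^2+2\E_-Y_\iota^2}\le16\epsilon(T/d)^{3/2}.
\]
The expected reward, averaged over $w$, is therefore at most $8\epsilon^2T\sqrt{T/d}$. For $\epsilon=\sqrt{d/T}/24$ this equals $\epsilon T/3$, so the average regret is at least $\sqrt{dT}/72$. This gives lower bounds of order $\sqrt{SCT}$ and $S\sqrt T$. It remains to obtain $\sqrt{SBCT}$ when $B\ge6160$.

\subsection{The Term $\sqrt{SBCT}$}
We hide one good arm among decoys that take order $C/\epsilon^2$ samples to recognize. Put $n=\lceil384T/(SB)\rceil$ and $\epsilon^2=c_0C/n$, where $c_0\le1$ is a small absolute constant. Since $T\ge SBC$, we have $\epsilon\le1/2$.

We first find $m\le C/2$, a full-dimensional polytope $\mathcal A_0\subseteq[-1,1]^m$ containing $0$, and priors $\pi_0,\pi_1$ on $[-1,1]^m$ with the following two properties. Here $h(w)=\max_{a\in\mathcal A_0}\langle a,w\rangle/m$.
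\begin{enumerate}
\item[(P1)] $h=1$ on the support of $\pi_1$, and $h\le1/16$ on the support of $\pi_0$.
\item[(P2)] The mixtures $\int Q_w^{\otimes n}d\pi_0(w)$ and $\int Q_w^{\otimes n}d\pi_1(w)$ are within $1/16$ in total variation.
\end{enumerate}

Suppose first that $m=\lfloor C/2\rfloor$ exceeds a large absolute constant $m_0$. Let $\mathcal U$ be a list of $\lceil e^{m/1024}\rceil$ independent uniform points of $\{\pm1\}^m$. Let $\bar Q_{\mathcal U}$ and $\bar Q$ be the averages of $Q_w^{\otimes n}$ over $\mathcal U$ and over $\{\pm1\}^m$. By Jensen's inequality, every sequence $z$ has $\bar Q(z)\ge(2m)^{-n}(1-\epsilon^2)^{n/2}$. Also $\sum_zQ_w^{\otimes n}(z)^2=(2m)^{-n}(1+\epsilon^2)^n$ for every sign vector $w$. Hence
\[
\E\chi^2(\bar Q_{\mathcal U}\|\bar Q)\le\frac1{|\mathcal U|}\sum_z\frac{\E_wQ_w^{\otimes n}(z)^2}{\bar Q(z)}\le\frac{e^{2n\epsilon^2}}{|\mathcal U|}\le e^{-m/2048},
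\]
provided $c_0\le1/12288$. Fix a list for which the $\chi^2$ divergence is at most $e^{-m/2048}$. Let $\mathcal A_0$ be the convex hull of $\mathcal U\cup[-\frac1{16},\frac1{16}]^m$, and let $\pi_1$ be uniform on $\mathcal U$. Let $\pi_0$ be uniform on the sign vectors with $h\le1/16$. By Hoeffding's inequality, this excludes a fraction at most $|\mathcal U|e^{-m/512}$ of all sign vectors. Both properties follow when $m_0$ is large.

If instead $\lfloor C/2\rfloor\le m_0$, take $m=1$ and $\mathcal A_0=[-1,1]$, and let $\pi_0,\pi_1$ be the point masses at $0$ and $1$. Property (P1) is immediate. By Pinsker's inequality the distance in (P2) is at most $\sqrt{c_0C/2}$, which is at most $1/16$ for small $c_0$.

Now let $P$ be the lazy cycle and $\mathcal A=\mathcal A_0^S$, with one block of coordinates per state. Independently for each $s$, choose a uniform arm $b_s$. Draw $w_{b,s}$ independently, from $\pi_1$ if $b=b_s$ and from $\pi_0$ otherwise. Let $Q_{b,s}=Q_{w_{b,s}}$ on block $s$. Playing $b_x$ at $x$ shows that $v^*(x)\ge\epsilon/2$.

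Let $m_s$ count the rounds with $s_t=s$, and let $m_s^*$ count those among them with $b_t=b_s$. By (P1), the expected reward is at most $\epsilon T/16+\epsilon\sum_s\E m_s^*$. The uniform start gives $\E m_s=T/S$. The chain makes at most $\lceil T/S\rceil$ sojourns in $s$, and their geometric lengths have second moment $6$. So $\E m_s^2\le24(T/S)^2$.

Fix $s$ and condition on the state sequence. Compare with the experiment in which $w_{b_s,s}$ is also drawn from $\pi_0$. In that experiment $b_s$ is independent of the history, so $m_s^*>n$ has probability at most $m_s/(Bn)$. The event $\{m_s^*>n\}$ depends on the stack $(b_s,s)$ only through its first $n$ entries. By (P2), its probability in the original experiment is at most $1/16+m_s/(Bn)$. Therefore
\[
\E m_s^*\le n+\frac{\E m_s}{16}+\frac{\E m_s^2}{Bn}\le\frac{3T}{16S},
\]
where we used $n\le385T/(SB)$ and $B\ge6160$. The expected reward is thus at most $\epsilon T/4$, and the average regret is at least $\epsilon T/4\gtrsim\sqrt{SBCT}$. Choosing the family with the largest of the three bounds proves (b). \qed

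\end{document}
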